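# Identifying Vision and Language Concepts with a Single Matching Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2025) showed that paired text and images determine discrete textual concepts, continuous visual concepts, and the graph between them. The known arguments need a separate method for each modality: a linear system from nonlinear independent component analysis (ICA) for the images, and a combinatorial reconstruction for the text. We give a self-contained proof that applies one three-line lemma twice. Every concept receives a set, its *footprint*. If changing a concept of one model moves a concept of the other, the first footprint contains the second. The hypotheses forbid containments between distinct true concepts, so the concepts of the two models must pair off. Nothing is reconstructed, and the graph needs no separate argument. The proof gives the full theorem from fewer hypotheses.

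## 1 Introduction

A generative model supports editing one concept at a time only if its latent variables correspond to individual concepts. Xie et al. (2025, Theorem 4.4) guarantee this correspondence for text–image data under two main conditions. The text must vary the distribution of the visual concepts sufficiently, and no textual concept may have its children contained in those of another.

Their proof passes the first condition to a theorem of nonlinear ICA and the second to the mixture-oracle theorem of Kivva et al. (2021). Zhang et al. (2026) have since given a much shorter way to reconstruct discrete latent variables, which can replace the latter. Even with that replacement, the proof consists of two unrelated arguments, and the second recovers the graph before it can recover the concepts. We therefore ask:

*Can one argument identify the visual concepts, the textual concepts, and the graph?*

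It can, because the two conditions play the same role: each makes a family of sets incomparable under inclusion. For a textual concept, the set consists of its children. For a visual concept, it is a space spanned by derivatives of log-likelihood ratios. We call this set the footprint $\Phi$.

Write $x\to y$ when changing a concept $x$ alone moves a concept $y$ of the other model. In both modalities, $x\to y$ implies $\Phi(y)\subseteq\Phi(x)$. Every estimated concept $b$ lies on a path $a\to b\to a'$ between true concepts, so

$$\Phi(a')\subseteq\Phi(b)\subseteq\Phi(a).$$

Incomparability forces $a=a'$. Thus $b$ is tied to a single true concept and has the same footprint. Section 4 states the theorem, and Appendix A gives the complete proof, which invokes no earlier identifiability result.

## 2 Related Work

**Nonlinear ICA.** The visual half of the theorem is due in substance to Hyvärinen et al. (2019, Theorem 1). Xie et al. use the version of Kong et al. (2022). These proofs take cross-derivatives of a log-density and solve a full-rank linear system for products of Jacobian entries. We borrow their use of log-density ratios and second derivatives, and rearrange the calculation so that it yields an inclusion. Yi et al. (2026) organize many identifiability results around such ratios, and rely on the argument of Hyvärinen et al. for the ICA case.

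**Discrete latent variables.** Kivva et al. (2021, Theorems 4.2 and 5.4) recover the graph from counts of mixture components by inclusion–exclusion. They then label the latent states by induction on Hamming weight. Lee & Gu (2025) use the same non-subset condition for binary latent variables.

The closest work, and the simplest earlier argument we know, is that of Zhang et al. (2026, Section 3 and Corollary 1). For each pair of latent states, they form the set of measurements whose laws differ. From these sets they recognize the pairs that differ in one coordinate, which gives the graph. They then recover each coordinate from the connected components of an auxiliary graph. Like them, we compare conditional laws at two states and move through a product one coordinate at a time. We need neither the recognition step nor the auxiliary graphs. Table 1 compares the routes.

**Sparsity arguments.** The idea that a nonzero Jacobian entry forces an inclusion between supports appears in Zheng et al. (2022) and Lachapelle et al. (2024). Our lemma is an elementary statement in that spirit. Our contribution is to show that both halves of the present theorem reduce to it.

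Table 1: **Three routes to the theorem.**

| Route | Visual concepts | Textual concepts and graph |
|---|---|---|
| Xie et al. (2025), with the results they cite | Cross-derivative linear system | Component counts, inclusion–exclusion, induction |
| Hyvärinen et al. (2019) combined with Zhang et al. (2026) | Cross-derivative linear system | Difference sets, recognition of one-coordinate pairs, connected components |
| This paper | One inclusion and Lemma A.1 | One inclusion and the same lemma |

## 3 Problem Formulation

**Notations.** We keep the notation and the numbering of conditions from Xie et al. (2025). Superscripts $T$ and $I$ mark text and images, hats mark the estimated model, and $d$ is the number of visual concepts.

**Data-generating processes.** A model $\theta$ produces a text $\mathbf t\in\mathcal T$ and an image $\mathbf i\in\mathcal I$ by

$$\mathbf z^T\sim p(\mathbf z^T),\qquad \mathbf z^I\sim p(\mathbf z^I\mid\mathbf z^T),\qquad \mathbf t=g^T(\mathbf z^T),\qquad \mathbf i=g^I(\mathbf z^I).\tag{1}$$

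The components of $\mathbf z^T$ and $\mathbf z^I$ are the textual and visual *concepts*. The range $\mathcal Z^T$ of $\mathbf z^T$ is a product of finitely many subsets of $\mathbb N$, each with at least two elements and possibly infinite. The textual concepts may be dependent. The range $\mathcal Z^I$ of $\mathbf z^I$ is a product of $d$ open intervals, such as $\mathbb R^d$.

A bipartite graph $\mathcal G^{t\to i}$ points from textual to visual concepts, and $p(z^I_n\mid\mathbf z^T)$ depends only on the parents of $z^I_n$. We write $\mathrm{Ch}(x)$ for the children of $x$ in this graph.

## 4 Identification Theory

**Definition 4.1 (Component-wise Identifiability).** Vectors $\mathbf z$ and $\hat{\mathbf z}$ are *identified component-wise* if they have equal length and $\hat z_j=h_j(z_{\pi(j)})$ for all $j$, for some permutation $\pi$ and invertible maps $h_j$.

**Condition 4.2 (Visual Concept Identification).**

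- i [Invertibility & Smoothness]: $g^T:\mathcal Z^T\to\mathcal T$ is a bijection, and $g^I:\mathcal Z^I\to\mathcal I$ is a diffeomorphism.
- ii [Smooth and Positive Density]: Each density $p(\cdot\mid\mathbf z^T)$ is smooth and positive on $\mathcal Z^I$.
- iii [Conditional Independence]: $p(\mathbf z^I\mid\mathbf z^T)=\prod_n p(z^I_n\mid\mathbf z^T)$.
- iv [Sufficient Variability]: Let $\mathbf w(\mathbf z^I,\mathbf z^T)\in\mathbb R^{2d}$ list the first and second derivatives of $\log p(z^I_n\mid\mathbf z^T)$ in $z^I_n$, for $n=1,\dots,d$. Each $\mathbf z^I$ admits values $\mathbf z^T_{(0)},\dots,\mathbf z^T_{(2d)}$ that make the $2d$ differences $\mathbf w(\mathbf z^I,\mathbf z^T_{(j)})-\mathbf w(\mathbf z^I,\mathbf z^T_{(0)})$, $j\ge1$, linearly independent.

**Interpretation & discussion.** We have made two conventions explicit: the visual domain is connected, and a smooth invertible generator has a smooth inverse, as in Hyvärinen et al. (2019). Appendix B shows that a continuous inverse is enough. It also shows that the theorem is false if either connectedness or continuity of the inverse is dropped.

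**Condition 4.3 (Textual Concept Identification).**

- i [Non-degeneracy]: Every point of $\mathcal Z^T$ has positive probability. Different configurations of the parents of a visual concept give it different conditional laws.
- ii [No-twins]: No two textual concepts have the same set of children.
- iii [Maximality]: No textual concept can be split in two while keeping both the Markov property and ii.
- iv [Non-Subset Observed Children]: $\mathrm{Ch}(z^T_m)\not\subseteq\mathrm{Ch}(z^T_k)$ whenever $m\ne k$.

**Interpretation & discussion.** Xie et al. take these assumptions from Kivva et al. (2021). Their printed version of i omits the inequality "$>0$". We state it as in Assumption 2.4 of Kivva et al., whose state space is likewise a product of sets with at least two elements.

**Theorem 4.4 (Atomic Concept Identification).** *Let $\theta$ and $\hat\theta$ be models of the form (1) with the same distribution on $\mathcal T\times\mathcal I$. Suppose that*

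- *$\theta$ satisfies Condition 4.2 and Condition 4.3-i,iv;*
- *$\hat\theta$ satisfies Condition 4.2-i,ii,iii and Condition 4.3-i,ii.*

*Then the visual concepts and the textual concepts are identified component-wise, and the two permutations carry $\hat{\mathcal G}^{t\to i}$ onto $\mathcal G^{t\to i}$.*

The theorem of Xie et al. is the case in which both models satisfy all of Conditions 4.2 and 4.3.

**Proof sketch.** Lemma A.1 records the inclusion argument of Section 1, so it remains to check that $x\to y$ implies $\Phi(y)\subseteq\Phi(x)$. For images, this comes from differentiating the chain rule once. For text, take a change of $x$ alone that moves $y$. All children of $y$ change their laws, and only children of $x$ can do so. Paired concepts have equal footprints, which for text says that the graphs agree.

**Theoretical contribution.** Besides replacing two methods by one, the proof shows what each hypothesis does. Maximality is never used. Variability and the non-subset condition are needed only for the true model, and no-twins only for the estimate. Since we never count states, textual concepts may take infinitely many values.

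Variability enters only through the incomparability of the visual footprints. This weaker requirement can hold with $d+3$ texts, whereas Condition 4.2-iv needs $2d+1$ (Appendix B). Pairwise conditions of this kind are familiar from linear source separation (Matsuoka et al., 1995).

## 5 Conclusion

Sufficient variability and the non-subset condition both make footprints incomparable. One matching lemma then identifies the concepts of both modalities together with their graph. **Limitations:** our proof establishes uniqueness, which is what the theorem asserts, but it does not supply the recovery procedures of Kivva et al. (2021) or Zhang et al. (2026). The visual calculation is about as long as the classical one. The saving comes from removing the discrete reconstruction and sharing one lemma between the modalities.

## A Proof for Theorem 4.4

**Lemma A.1 (Matching).** *Consider a directed bipartite graph with sides $A$ and $B$, and a set $\Phi(x)$ for each vertex $x$. Suppose that*

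- *(a) every vertex has an incoming and an outgoing arrow;*
- *(b) $x\to y$ implies $\Phi(y)\subseteq\Phi(x)$;*
- *(c) $\Phi(a')\not\subseteq\Phi(a)$ for distinct $a,a'\in A$.*

*Then all arrows at a vertex $b\in B$ have the same other end $\pi(b)$. Moreover, $\Phi(b)=\Phi(\pi(b))$, and $\pi:B\to A$ is onto.*

*Proof.* For any arrows $a\to b$ and $b\to a'$, (b) gives $\Phi(a')\subseteq\Phi(b)\subseteq\Phi(a)$. By (c), $a=a'$, and so $\Phi(b)=\Phi(a)$. By (a), arrows of both kinds exist at $b$, and every vertex of $A$ lies on an arrow. ∎

*Proof of Theorem 4.4.* By inverting the generators, we regard every concept as a function of the observed text or image. Each model thus puts product coordinates on $\mathcal T$ and on $\mathcal I$. In each step, $A$ indexes the true concepts and $B$ the estimated ones, and $x,y$ denote concepts from opposite models, in either order.

**Step 1: visual concepts.** Fix a text $\mathbf t_0$ and define $L:\mathcal I\to\mathbb R^{\mathcal T}$ by

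$$L=\left(\log\frac{p(\mathbf z^I\mid\mathbf t)}{p(\mathbf z^I\mid\mathbf t_0)}\right)_{\mathbf t\in\mathcal T}.$$

The estimated model gives the same function $L$, because the Jacobian factor of the change of coordinates cancels in each ratio. Let $\partial_x$ be the partial derivative along $x$ in the coordinates of its own model, applied entrywise. By conditional independence, $\partial_xL$ is a function of $x$ alone.

Fix an image. By the chain rule, the first partial derivatives of $L$ there span the same space $V$ in both models. Define

$$x\to y\iff\partial_xy\ne0,\qquad\qquad\Phi(x)=V+\mathbb R\,\partial_x^2L.$$

We check the hypotheses of the lemma.

(a) The Jacobians between the two coordinate systems are invertible, so they have no zero row or column.

(b) Apply $\partial_x$ to the chain rule $\partial_yL=\sum_c(\partial_yc)\,\partial_cL$, where $c$ runs over the visual concepts in the model of $x$. This gives

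$$(\partial_xy)\,\partial_y^2L=(\partial_yx)\,\partial_x^2L+\sum_c(\partial_x\partial_yc)\,\partial_cL\ \in\ \Phi(x).$$

If $\partial_xy\ne0$, then $\partial_y^2L\in\Phi(x)$, and hence $\Phi(y)\subseteq\Phi(x)$.

(c) The matrix with columns $\partial_aL,\ \partial_a^2L$ $(a\in A)$ has the vectors of Condition 4.2-iv among its row differences. Its $2d$ columns are therefore independent, so $\partial_{a'}^2L\notin\Phi(a)$ for $a'\ne a$.

The lemma gives a surjection $\pi$, which is a bijection because $|A|=|B|=\dim\mathcal I$. Arrows persist at nearby images by continuity, so $\pi$ is locally constant, and hence constant on the connected set $\mathcal I$. Thus $\partial_xy\equiv0$ unless $\pi$ pairs $x$ with $y$. Since both coordinate domains are products of intervals, paired concepts are smooth functions of each other. This identifies the visual concepts component-wise.

**Step 2: textual concepts and the graph.** Give paired visual concepts the same index. By Step 1, the two models agree on whether the $n$th visual concept has different laws under two given texts.

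Write $x\to y$ if $y$ differs between some two texts that, in the model of $x$, differ only in $x$. Since the coordinates of a product can be changed one at a time,

$$y\text{ is a function of the concepts }x\text{ with }x\to y.\tag{2}$$

Set $\Phi(x)=\mathrm{Ch}(x)$. We again check the hypotheses of the lemma.

(a) No concept is constant, so (2) supplies an incoming arrow. Changing $x$ alone changes the text, and hence some $y$, which supplies an outgoing arrow.

(b) Take two texts witnessing $x\to y$. Every child of $y$ has different laws under them, by non-degeneracy. Only children of $x$ can have different laws, since the texts differ only in $x$. So $\mathrm{Ch}(y)\subseteq\mathrm{Ch}(x)$.

(c) This is Condition 4.3-iv.

The lemma gives a surjection $\pi$ with $\mathrm{Ch}(b)=\mathrm{Ch}(\pi(b))$. It is injective because $\hat\theta$ has no twins, so it matches the two graphs. By (2), $b$ and $\pi(b)$ are functions of each other, which identifies the textual concepts component-wise. ∎

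## B More on the Conditions

Nothing in this appendix is used in the proof above.

**Fewer texts can suffice.** Take one textual concept with values $t=0,\dots,d+2$, and let it be a parent of every visual concept. Given $t$, let the $z^I_n$ be independent, with law $\mathcal N(t^n,1)$ for $t\le d$, law $\mathcal N(0,\frac12)$ for $t=d+1$, and law $\mathcal N(0,\frac1{n+2})$ for $t=d+2$. Use $t=0$ as the reference text.

The entries $t=1,\dots,d$ of the vectors $\partial_nL$ form the invertible matrix $(t^n)$, while $\partial_n^2L=-(0,\dots,0,1,n+1)$. So $\partial_n^2L\in V+\mathbb R\,\partial_k^2L$ forces $(1,n+1)$ to be a multiple of $(1,k+1)$, that is, $n=k$. Hypothesis (c) of Step 1 holds everywhere, and the model is identified. For $d\ge3$ it has too few texts to satisfy Condition 4.2-iv.

**A continuous inverse suffices.** Suppose the image generators are only homeomorphisms onto $\mathcal I$, and put $h=(g^I)^{-1}\circ\hat g^I$. The latent dimensions agree by invariance of domain. Write $L$ and $\hat L$ for the log-ratio vectors in the two latent coordinate systems. Bimeasurable bijections preserve Radon–Nikodym derivatives, so $\hat L=L\circ h$ almost everywhere, and everywhere by continuity.

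By Condition 4.2-iv, near any point some $d$ entries of $L$ form a smooth chart. The continuous map $h$ is locally the inverse of this chart composed with entries of $\hat L$, so it is smooth. The change-of-variables formula gives $\hat p(\cdot\mid\mathbf t)=p(h(\cdot)\mid\mathbf t)\,|\det Dh|$, and positivity gives $\det Dh\ne0$. Hence $h$ is a diffeomorphism, which is all that Step 1 requires of the generators.

**Connectedness is needed.** Let $\mathbf z^T$ be uniform on $\{0,1,2\}^2$, and let $z^T_n$ be the only parent of $z^I_n\in(0,1)$. Take the three conditional densities proportional to $1$, $e^{\cos4\pi u}$ and $e^{\sin4\pi u}$. With $g^I$ the identity, Conditions 4.2 and 4.3 hold.

Let $\rho$ fix $\frac12$ and exchange $(0,\frac12)$ with $(\frac12,1)$ by translation. Define

$$h(u,v)=\begin{cases}(\rho(u),\,v),&u\le\frac12,\\(\rho(u),\,\rho(v)),&u>\frac12.\end{cases}$$

This bijection preserves every conditional law and is not component-wise. On the disconnected domain $((0,1)\setminus\{\frac12\})^2$ it is a diffeomorphism. There, the generators $\mathrm{id}$ and $h$ give the same observations but violate the conclusion of the theorem.

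**Continuity of the inverse is needed.** Keep the same latent model on $(0,1)^2$. Let $\gamma(u)=(\cos4\pi u,\sin4\pi u)$ and $\beta(u)=\operatorname{sgn}(u-\frac12)\exp(-1/\sin^22\pi u)$, with $\beta(\frac12)=0$. Then $\beta$ and $|\beta|$ are smooth, $\gamma\circ\rho=\gamma$, and $\beta\circ\rho=-\beta$. Choose a smooth function $\chi$ equal to $-1$ near $0$ and to $1$ on $[\frac12,1)$, and set

$$g(u,v)=\big(\gamma(u),\ \gamma(v),\ \beta(u),\ \beta(u)\beta(v),\ \chi(u)\beta(v)\big).$$

The map $g$ is smooth. It is injective because $(\gamma,\beta)$ is injective and $\beta,\chi$ have no common zero. Moreover,

$$g(h(u,v))=\big(\gamma(u),\ \gamma(v),\ -\beta(u),\ |\beta(u)|\beta(v),\ \tilde\chi(u)\beta(v)\big),$$

where $\tilde\chi=1$ on $(0,\frac12]$ and $\tilde\chi(u)=-\chi(u-\frac12)$ on $(\frac12,1)$. Since $\tilde\chi=1$ near $\frac12$, this map is also smooth. Thus $g$ and $g\circ h$ are smooth bijections onto the same set and generate the same observations, yet their visual concepts are not related component-wise.
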